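# More nodes, worse estimates: Gauss–Hermite quadrature in quantile mixed models with few individuals

Claude

*Autonomous unpublished manuscript*

## Abstract

The heteroscedastic quantile mixed model of Alcaraz, Durrieu and Poterie is fitted by maximizing a quadrature approximation of its likelihood, with $K$ nodes per individual. We ask what the global maximizer does as Gauss–Hermite nodes are added. The number $n$ of individuals is fixed, the covariance of the random effects is known, and the number $N$ of measurements grows. For four classes of designs we find an exponent $\kappa$ such that the estimates of the $q<n$ individual-level coefficients diverge if $1\ll K\ll N^\kappa$, and converge to a generalized least squares oracle if $K\gg N^\kappa$. On a grid parallel to the axes, $\kappa=2/3$ for an intercept alone or a single factor, and $\kappa=3/4$ for every other rational design with an intercept. For an intercept with continuous random covariates and $q\le n/2$, $\kappa=(n-q)/(n-1)$. For a random design in general position relative to the grid, $\kappa=1-q/n$. In this last case we also find the exact orders, below the threshold, of the error and of the resulting overestimation of the scales. For $q<n/2$ we obtain a limit law at the threshold, given by a random lattice.

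**Keywords:** Linear Quantile Mixed Models, Asymmetric Laplace Distribution, Gaussian Quadrature, Diophantine Approximation, Random Lattices

## 1 Introduction

This article studies the quadrature estimator in the model of Alcaraz et al. (2024). That model gives each individual a Gaussian random intercept and its own asymmetric Laplace scale. Its theory concerns the exact likelihood, with a fixed number $n$ of individuals and a growing number $N$ of measurements. Its algorithm, following Geraci and Bottai (2014), maximizes a sum over a grid of $K^n$ nodes. We ask whether a finer grid gives a better estimate.

Over a wide range of $K$ it can give a much worse one. Long series determine the levels of the individuals very precisely, so the approximate likelihood is large only if the vector of random effects falls almost exactly on a node. Changing the intercept, or the coefficient of any individual-level covariate, slides this vector along an affine subspace. The maximizer slides it until it passes close to a node, and a larger grid offers better nodes further away. This is a problem of Diophantine approximation, and its answer depends on the arithmetic of the design.

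The instability of non-adaptive quadrature is known empirically (Lesaffre and Spiessens (2001), Rabe-Hesketh et al. (2002)). The closest theorem is that of Stringer and Bilodeau (2022): for a fixed rule, the relative error of the likelihood does not vanish as the groups grow. It does not describe the maximizer or allow the rule to grow. Griebel et al. (2019) give sufficient growth conditions on $K$, for many independent likelihood contributions that are approximated uniformly. Recent work treats adaptive rules (arXiv:2612.37282) and Laplace approximations for quantile models (Nava and Sigrist (2026)). We describe the maximizer on both sides of a sharp threshold. This threshold lies in the range $K\ll N$, where the grid is too coarse to resolve the integrand. To our knowledge, the divergence and its dependence on arithmetic are new.

Two ideas come from number theory. The second moment argument of Lemma 3 adapts the metric theory of inhomogeneous approximation (Cassels (1957)) to the unevenly spaced Hermite zeros. Random affine lattices appear as limits in the same way as in Marklof and Strömbergsson (2010).

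Section 2 gives the model, the results and their proofs. Section 3 relates them to the designs of Alcaraz et al., and Section 4 discusses their scope. Three lemmas are proved in the supplementary material.

## 2 Model and estimation

### 2.1 The quadrature estimator

We separate the covariates $z_i\in\mathbb R^q$ that are constant within individuals, including any intercept, from the other covariates $x_{ij}\in\mathbb R^p$:

$$Y_{ij}=z_i^\top\gamma^0+x_{ij}^\top\beta^0+\nu_i+\epsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le n_i. \tag{1}$$

The matrix $Z$ with rows $z_i^\top$ has rank $q$, where $1\le q<n$. Put $d=n-q$ and $N=\sum_i n_i$. The random effects satisfy $\nu\sim\mathcal N(0,\phi\Sigma)$, with density $f_\nu$, and $\Omega=(\phi\Sigma)^{-1}$ is known. For a fixed $\tau\in(0,1)$, the error $\epsilon_{ij}$ has density $\tau(1-\tau)(\sigma_i^0)^{-1}e^{-\rho_\tau(x)/\sigma_i^0}$, where $\rho_\tau(x)=x(\tau-\mathbb 1_{x<0})$.

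Let $\mathcal T$ be the set of zeros of the Hermite polynomial $He_K$. For $t\in\mathcal T$, let $w(t)$ be the Gauss–Hermite weight divided by the standard normal density at $t$. For an invertible matrix $L$ and a fixed $\lambda\ge0$, define

$$\mathcal L(\gamma,\beta,\sigma)=e^{-\lambda|\sigma|^2}\sum_{t\in\mathcal T^n}f_\nu(Lt)\prod_{i=1}^n\frac{w(t_i)}{\sigma_i^{n_i}}\exp\Big(-\frac1{\sigma_i}\sum_{j=1}^{n_i}\rho_\tau\big(Y_{ij}-z_i^\top\gamma-x_{ij}^\top\beta-(Lt)_i\big)\Big). \tag{2}$$

This is criterion (14) of Alcaraz et al. with Gauss–Hermite nodes and their optional ridge penalty. The grid is parallel to the axes when $L$ is a multiple of the identity, and it is standardized when $LL^\top=\phi\Sigma$. We write $(\hat\gamma,\hat\beta,\hat\sigma)$ for any measurable global maximizer.

Our benchmarks are two oracles:

$$\gamma^*=\gamma^0+V^{-1}Z^\top\Omega\nu,\quad V=Z^\top\Omega Z,\qquad\qquad \tilde\sigma_i=\frac1{n_i}\sum_j\rho_\tau(\epsilon_{ij}). \tag{3}$$

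They are the maximum likelihood estimators based on the exact levels $Z\gamma^0+\nu$ and on the exact errors, respectively.

### 2.2 Theoretical results

We work under the following assumptions.

**A1.** The number $n$ is fixed, $N\to\infty$, each $n_i/N$ has a positive limit, and $K=K_N\to\infty$.

**A2.** The parameter $\gamma$ ranges over $\mathbb R^q$. The pair $(\beta,\sigma)$ ranges over a compact subset of $\mathbb R^p\times(0,\infty)^n$ with $(\beta^0,\sigma^0)$ in its interior.

**A3.** The pair $(Z,L)$ does not depend on $N$ and may be random. This pair, $\nu$ and the $\epsilon_{ij}$ are mutually independent.

**A4.** The $x_{ij}$ are deterministic and bounded. Their mean and covariance matrix within each individual converge, and the sum of the limiting covariance matrices is positive definite. The case $p=0$ is allowed.

Let $E$ be the column space of $L^{-1}Z$. We consider four classes of designs. In the first three, $L$ is a fixed multiple of the identity and $Z$ contains the column $\mathbf 1$.

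| Class | Condition | $\kappa$ |
|---|---|---|
| **D1** | $Z$ is fixed and rational, with exactly $q$ distinct rows | $2/3$ |
| **D2** | $Z$ is fixed and rational, with more than $q$ distinct rows | $3/4$ |
| **D3** | the other columns of $Z$ have a joint density, and $2\le q\le n/2$ | $d/(n-1)$ |
| **D4** | $E$ has an absolutely continuous law on the Grassmannian | $d/n$ |

Class D1 covers an intercept alone or a single factor, and D2 covers unsaturated factorial designs. Class D4 holds if $Z$ has a density and $L$ is fixed. It also holds for every fixed $Z$ if $L=(\phi\Sigma)^{1/2}O$ with $O$ a uniform random rotation.

Put $h=\pi/\sqrt{K+1/2}$. We call $\bar t=h(k-(K+1)/2)$ the *label* of the $k$-th smallest node $t$.

**Theorem 1.** *Assume A1–A4 and one of D1–D4.*

*(i) If $K/N^\kappa\to0$, then $|\hat\gamma|\to\infty$ in probability. Moreover, $K^{1/4}/|\hat\gamma|=O_P(1)$ under D1, and $K^{1/6}/|\hat\gamma|=O_P(1)$ under D2.*

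*(ii) If $K/N^\kappa\to\infty$, then $\hat\gamma\to\gamma^*$ in probability.*

*(iii) Under D1 or D2, replace the nodes in (2) by their labels and $w$ by a constant. Then $\hat\gamma\to\gamma^*$ in probability, however slowly $K$ grows.*

For fixed $K$, the estimator is bounded in probability, as noted in Section 2.3. The divergence in (i) is therefore caused by adding nodes. By (iii), for rational designs it comes from the Gauss–Hermite rule itself and disappears with equally spaced nodes.

Under D4 we can say more. Write $X\asymp_PY$ when $X/Y$ and $Y/X$ are both $O_P(1)$.

**Theorem 2.** *Assume A1–A4, D4 and $K=o(N^{d/n})$. Put*

$$R_N=\min\Big\{\sqrt K,\ \sqrt{N^{d/n}/K}\Big\},\qquad \delta_N^2=\max\big\{K^{-(n+q)/d},\ K^{-1}N^{-q/n}\big\}.$$

*Then $|\hat\gamma-\gamma^0|\asymp_PR_N$, and*

$$\hat\sigma_i=\tilde\sigma_i+B_i+o_P(\delta_N^2),\qquad B_i\ge0,\qquad \sum_iB_i\asymp_P\delta_N^2.$$

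*In particular, $\hat\sigma-\tilde\sigma=o_P(N^{-1/2})$ if and only if $K/N^{d/(2n+2q)}\to\infty$.*

Thus the error of $\hat\gamma$ increases like $\sqrt K$ up to $K=N^{d/(2n)}$. It returns to order one only at the square of that value.

For the limit law we need the Fisher information. Write $\eta=(a,b)$, with $a\in\mathbb R^n$ and $b=(\beta-\beta^0,\sigma-\sigma^0)$. Put $\Delta_{ij}=a_i+x_{ij}^\top(\beta-\beta^0)$ and $|x|_M^2=x^\top Mx$. Define $J_N$ by

$$N|\eta|_{J_N}^2=\sum_{i,j}\frac{\tau(1-\tau)\Delta_{ij}^2+(\sigma_i-\sigma_i^0)^2}{(\sigma_i^0)^2}.$$

By A1 and A4, $J_N$ has a positive definite limit $J$. Define $\mathcal I$ by $|a|_{\mathcal I}^2=\min_b|(a,b)|_J^2$, the minimum being unconstrained.

Let $\mathbb L$ be a Haar-distributed unimodular lattice in $\mathbb R^n$, translated by a uniform point of its fundamental domain. Let $\xi$ be its point nearest to the origin.

**Theorem 3.** *Assume A1–A4, D4, $q<n/2$ and $K/N^{d/n}\to k_0\in(0,\infty)$. Then, jointly with $(Z,L,\nu)$,*

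$$\hat\gamma-\gamma^*\xrightarrow{\mathcal D}\frac{\pi}{\sqrt{k_0}}\left(\frac{\det(L^\top\mathcal IL)\,\det V}{\det(Z^\top\mathcal IZ)}\right)^{1/(2n)}V^{-1/2}(\xi_1,\dots,\xi_q)^\top,$$

*where $\xi$ is independent of $(Z,L,\nu)$.*

### 2.3 Proofs

Positive constants $c,C$ may depend on $(Z,L,\nu)$, but not on $N$ or $K$. Inequalities are meant to hold with probability tending to one. Functions of a real variable, and labels, act on vectors coordinatewise. We use the fact that $X_N=O_P(1)$ if $\mathbb P(|X_N|>M_N)\to0$ for every sufficiently slow $M_N\to\infty$.

Put $Q(x)=K+\frac12-\frac{x^2}4$ and $\Lambda=h(\mathbb Z+\frac{K+1}2)$, and define

$$\Psi(x)=\int_0^x\sqrt{Q(v)/Q(0)}\,dv,\qquad \chi(x)=x-\Psi(x).$$

For $|x|\le\sqrt K$ we have $\chi'(x)=\frac{x^2}{8K}\big(1+O((1+x^2)/K)\big)$.

**Lemma 1.** *(a) Every node satisfies $Q(t)\ge1$. The gap between two consecutive nodes equals $\pi/\sqrt{Q(x)}\ge h$ for some $x$ between them.*

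*(b) For nodes with $|t|\le\sqrt K$, we have $t=\bar t+\chi(t)+O(h^3(1+t^2))$.*

*(c) After multiplying $w$ by a constant depending on $K$, we have $1\le w(t)\le1+t^2/(4Q(t))$.*

Let $S_i(\eta)=\sum_j\rho_\tau(\epsilon_{ij}-\Delta_{ij})$. Let $\ell(\eta)$ be $-\sum_i\{n_i\log\sigma_i+S_i(\eta)/\sigma_i+\lambda\sigma_i^2\}$ minus its value at $\eta=0$. Put $H(x)=\min(x,x^2)$.

**Lemma 2.** *(a) Uniformly over admissible $\eta$,*

$$-O_P(1)-CN|\eta|^2\le\ell(\eta)\le O_P(1)-cNH(|\eta|).$$

*(b) There is $\tilde\eta=(\tilde a,\tilde b)=O_P(N^{-1/2})$, depending only on the errors, with the following property. If $N^{-1/2}\le\varrho\to0$, then uniformly on $|\eta|\le\varrho$,*

$$\ell(\eta)=\ell_0-\tfrac N2|\eta-\tilde\eta|_{J_N}^2+O_P\big(N\varrho^3+\sqrt{N\varrho^3}\big),\qquad \ell_0=\tfrac N2|\tilde\eta|^2_{J_N}.$$

*(c) On the same set, $S_i(\eta)=n_i\tilde\sigma_i+\frac{\tau(1-\tau)}{2\sigma_i^0}\sum_j\Delta_{ij}^2+O_P(\sqrt N\varrho+N\varrho^3)$.*

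**Lemma 3.** *Let $\mathcal S$ be $\mathcal T$ or $h\mathbb Z$. Let $\mathcal F=\{(s,\zeta+As):s\in\mathbb R^q\}\subset\mathbb R^{q+d}$, where $(\zeta,A)$ has a fixed density. Let $R\ge1$ and $\delta>0$ depend on $K$, and put $\mu=(R/h)^q(\delta/h)^d$. The following hold with probability tending to one.*

*(a) If $\mu\to0$, no $t\in\mathcal S^{q+d}$ with $|t|\le R$ lies within $\delta$ of $\mathcal F$.*

*(b) If $\mu\to\infty$, $R=o(\sqrt K)$ and $B\subset\mathbb R^q$ is a fixed cube, some $t\in\mathcal S^{q+d}$ with its first $q$ coordinates in $RB$ lies within $\delta$ of $\mathcal F$.*

#### Reduction to an approximation problem

Put $u=L^{-1}\nu$ and replace $\gamma$ by $y=u-L^{-1}Z(\gamma-\gamma^0)$. This point ranges over the flat $\mathcal F=u+E$. Let $\hat y$ and $y^*$ correspond to $\hat\gamma$ and $\gamma^*$. Then

$$|Ly|_\Omega^2=|Ly^*|_\Omega^2+|\gamma-\gamma^*|_V^2. \tag{4}$$

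Dropping a factor free of the parameters, we have

$$\mathcal L=\sum_tT_t,\qquad T_t=\omega_te^{\ell(\eta_t)},\qquad \eta_t=(L(t-y),b),\qquad\omega_t=e^{-|Lt|_\Omega^2/2}\prod_iw(t_i).$$

By Lemma 1(c),

$$e^{-C|t|^2}\le\omega_t\le Ce^{-c|t|^2},\qquad \log\omega_t=-\tfrac12|Lt|_\Omega^2+O(|t|^2/K)\ \text{ if }|t|\le\sqrt K. \tag{5}$$

Put $r=\max(h,N^{-1/2})$, $m_N=(r/h)^n$ and $\Xi_t=|t|^2+NH(|\eta_t|)$. Since the nodes are $h$-separated, $\sum_te^{-cNH(|t-y|)}\le Cm_N$. Lemma 2(a) and (5) then give, uniformly in the parameters and in $x\ge0$,

$$\sum_{t:\,\Xi_t\ge x}T_t\le O_P(1)\,m_Ne^{-cx}. \tag{6}$$

At least $cm_N$ nodes lie within $Cr$ of $u$. Evaluating $\mathcal L$ at $(y,b)=(u,0)$ therefore gives

$$\max\mathcal L\ge m_Ne^{-O_P(Nr^2)}. \tag{7}$$

Now suppose that $K\le N$, so that $m_N=1$. Define

$$\mathcal M=\min_t\{|t|^2+N\operatorname{dist}(t,\mathcal F)^2\},$$

and let $\hat t$ minimize $\Xi_t$ at the maximizer. Keeping the single term of the node that attains $\mathcal M$, and then using (6), we get

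$$\log\max\mathcal L\ge-C\mathcal M-O_P(1),\qquad \Xi_{\hat t}\le C\mathcal M+O_P(1). \tag{8}$$

For fixed $K$ the same argument gives $\Xi_{\hat t}=O_P(N)$, so that $\hat\gamma=O_P(1)$.

Below, $\|x\|=|Lx|_{\mathcal I}$.

#### Proof of Theorem 1 for rational designs

Let $j=2$ under D1 and $j=3$ under D2, so that $\kappa=j/(j+1)$. For $y\in\mathcal F$ with $|y|\le\sqrt K/2$,

$$\operatorname{dist}(\chi(y),E)\le C(1+|y|)^j/K. \tag{9}$$

For $j=3$ this is immediate. Under D1, $E$ consists of the vectors that are constant on each class of equal rows of $Z$. Hence $\chi(y-u)\in E$, and (9) follows from the bound on $\chi'$.

*Part (i).* Put $R_0=K^{1/(2j)}$. The hypothesis says that $R_0^2=o(Nh^2)$, and it implies $\log K=o(Nh^2)$. By Lemma 2(b), $\ell(\eta)=-\frac N2|\eta|_J^2+o_P(Nh^2)$ for $|\eta|=O_P(h)$.

Since $E$ is rational, $\mathbb Z^n\cap E$ is a lattice in $E$ and $\mathbb T=\mathbb R^n/(\mathbb Z^n+E)$ is a torus. Let $D(x)$ be the $\|\cdot\|$-distance from $x$ to $\mathbb Z^n+E$. Note that $\Lambda^n+E=h\mathbb Z^n+E$, because $\mathbf 1\in E$.

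Let $y\in\mathcal F$ with $|y|=O_P(R_0)$. By Lemma 1(b), the nodes at distance $O(h)$ from $y$ are those whose labels are at distance $O(h)$ from $\Psi(y)$. They satisfy

$$t-y=\bar t-\Psi(y)+o_P(h). \tag{10}$$

Choose $\bar t\in\Lambda^n$ and $e\in E$ with $\|\bar t-\Psi(y)-e\|=hD(\Psi(y)/h)$. Translating both by an element of $h\mathbb Z^n\cap E$, we may assume that $|e|\le Ch$. The term $T_t$, evaluated at $y+e$ and the best $b$, gives

$$\log\max\mathcal L\ge-\tfrac12Nh^2\{D(\Psi(y)/h)^2+o_P(1)\}.$$

Conversely, the largest term at the maximizer is at least $K^{-n}\max\mathcal L$. By (7) and Lemma 2(a), it has $|\eta_t|=O_P(h)$. On the event $|\hat y|\le R_0$, (10) then gives the reverse inequality with $\hat y$ in place of $y$. On that event, therefore,

$$D(\Psi(\hat y)/h)\le D(\Psi(y)/h)+o_P(1). \tag{11}$$

We now choose competitors $y_x$, for fixed $x\ge0$.

Under D1, take $y_x=u+(8\pi x)^{1/2}R_0\mathbf 1$ and $v=u$.

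Under D2, there is $e\in E$ with $e^3\notin E$. Otherwise the identity $(\mathbf 1+e)^3+(\mathbf 1-e)^3=2\cdot\mathbf 1+6e^2$ would make $E$ an algebra. It would then contain the indicator of every class of equal rows, contradicting $\dim E=q$. Take $y_x=u+(24\pi x)^{1/3}R_0e$ and $v=e^3$.

In both cases $v\notin E$ almost surely, and the expansion of $\chi'$ gives $\chi(y_x)/h=xv+o(1)$ modulo $E$.

Let $\varepsilon_N\to0$. On the event $|\hat y|\le\varepsilon_NR_0$, (9) gives $\chi(\hat y)/h=o(1)$ modulo $E$. By (11), this event implies that

$$D(u/h)\le\min_{x\in X}D(u/h-xv)+o_P(1)$$

for any fixed finite set $X\subset[0,\infty)$. By the Riemann–Lebesgue lemma, $(u,u/h)$ converges in law in $\mathbb R^n\times\mathbb T$ to $(u,U)$, where $U$ is uniform and independent of $u$. Letting $X$ increase to a dense set, we obtain

$$\limsup\mathbb P(|\hat y|\le\varepsilon_NR_0)\le\mathbb P\Big(D(U)\le\inf_{x\ge0}D(U-xv)\Big).$$

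The closure of a half-line in a torus is a subgroup, so the infimum may be taken over all real $x$. Almost surely, the shortest representative of $U$ is not orthogonal to $v$, so this infimum is smaller than $D(U)$. The right side is thus zero, and $R_0/|\hat y|=O_P(1)$.

*Part (ii).* We translate the maximizer back to $y^*$ and compare likelihoods. Put $r_N=M_Nr$ and $R=\sqrt Nr_N$. Let $M_N\to\infty$ so slowly that

$$Nr_N^3\to0,\qquad Nr_NR^{j-2}/K\to0,\qquad R^3/K\to0.$$

This is possible because, for $K\gg N^{j/(j+1)}$, all three limits hold with $M_N=1$.

Call a node *good* if $|t|\le R$ and $|\eta_t|\le r_N$ at the maximizer. By (6) and (7), the good nodes carry a fraction $1-o_P(1)$ of $\max\mathcal L$. In particular $|\hat y|\le2R$.

Let $e$ be the orthogonal projection of $\chi(\hat y)$ on $E$, so that $|e|\le CR^3/K\to0$. Choose $k\in h\mathbb Z^n\cap E$ with $|\hat y-k-y^*|\le Ch$, and put $y'=\hat y-k-e\in\mathcal F$. By Lemma 1(b) and (9), a good node satisfies

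$$t=\bar t+e+O\big((1+|\hat y|)^j/K\big).$$

Hence $\bar t-k=y^*+o(1)$ is the label of a node $t'=\bar t-k+O(1/K)$, and

$$t'-y'=t-\hat y+O\big((1+|\hat y|)^j/K\big).$$

This error is $o(r_N)$. Keep $b=\hat b$ and replace $(t,\hat y)$ by $(t',y')$. By Lemma 2(b), the value of $\ell$ changes by at most

$$CNr_N(1+|\hat y|)^j/K+o_P(1)=o_P(1)(1+|\hat y|^2).$$

The map $t\mapsto t'$ is injective. Summing over the good nodes and using (4) and (5), we get

$$0\ge\log\frac{\mathcal L(y',\hat b)}{\mathcal L(\hat y,\hat b)}\ge\tfrac12|\hat\gamma-\gamma^*|_V^2-o_P(1)(1+|\hat y|^2).$$

Therefore $\hat\gamma\to\gamma^*$.

*Part (iii).* The bounds (6) and (7) still hold, and now $\log\omega_t=-\frac12|Lt|_\Omega^2$ exactly. Repeat the last argument with $e=0$ and $t'=t-k$. The value of $\ell$ does not change, so the only condition needed is $r_N\to0$. ∎

#### Proof of Theorem 1 for random designs

Put $\delta_*=h^{1/\kappa}$, so that $N\delta_*^2\asymp(N^\kappa/K)^{1/\kappa}$. We claim three properties.

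* **(P1)** For fixed $R>0$, $\delta_*/\min_{|t|\le R}\operatorname{dist}(t,\mathcal F)=O_P(1)$.
* **(P2)** For fixed $\varepsilon>0$, $\min_{|t-y^*|\le\varepsilon}\operatorname{dist}(t,\mathcal F)=O_P(\delta_*)$.
* **(P3)** If $R\to\infty$, then $\min_{|t|\le R}\operatorname{dist}(t,\mathcal F)=o_P(\delta_*)$.

Under D4, the flat $\mathcal F$ has the form required in Lemma 3, and part (a) gives (P1). For (P2), cover a large box of $\mathbb R^q$ by finitely many small cubes and apply part (b) to each. For (P3), apply part (b) with a slowly growing radius $R'=o(R)$ and $\delta=\delta_*(R')^{-q/(2d)}$.

Under D3, let $Px=(x_i-x_1)_{i\ge2}$. Since $\ker P\subset E$, we have $\operatorname{dist}(x,\mathcal F)\asymp\operatorname{dist}(Px,P\mathcal F)$. Also $P\Lambda^n=h\mathbb Z^{n-1}$, and the first coordinate of a preimage can be any point of $\Lambda$. Lemma 3, applied to $P\mathcal F$ with $q-1$ in place of $q$, gives the three properties for labels. They transfer to nodes, because $|t-\bar t|\le C(1+|t|)^3h^2$ and $q\le n/2$ implies $h^2=o(\delta_*)$. In (P3) it suffices to treat slowly growing $R$.

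*Part (i).* Here $N\delta_*^2\to\infty$. Applying (P3) with $R^2=o(N\delta_*^2)$ gives $\mathcal M=o_P(N\delta_*^2)$. By (8), $|\hat t-\hat y|=o_P(\delta_*)$. Then (P1) forces $|\hat t|\to\infty$, and so $|\hat\gamma|\to\infty$.

*Part (ii).* Define

$$\vartheta_N=\sum_{k\in h\mathbb Z^n}\exp\big(-\tfrac N2|(Lk,0)|_{J_N}^2\big)\asymp m_N.$$

Let $M_N\to\infty$ with $M_N^3=o(\sqrt N)$ and $M_N^4=o(K)$. By (6), the nodes with $\Xi_t>M_N^2$ contribute $o_P(\vartheta_N)$, uniformly in the parameters. Any two remaining nodes $t,t_0$ satisfy $t-t_0=\bar t-\bar t_0+O(M_N^3/(K\sqrt N))$, by Lemma 1(a). Lemma 2(b) and (5) then give, uniformly,

$$\log T_t=\ell_0-\tfrac12|Ly|_\Omega^2-\tfrac N2\big|\eta_{t_0}-\tilde\eta+(L(\bar t-\bar t_0),0)\big|_{J_N}^2+o_P(1). \tag{12}$$

By Poisson summation, a Gaussian sum over a translate of a lattice is at most the sum over the lattice itself. Hence, uniformly,

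$$\mathcal L(y,b)\le e^{\ell_0}\vartheta_N\{e^{-|Ly|_\Omega^2/2}+o_P(1)\}.$$

The vector $\tilde a$ tends to zero and is independent of $(Z,L,\nu)$. So the law of $(Z,L,\nu+\tilde a)$ converges in total variation to that of $(Z,L,\nu)$, and (P2) also holds for the flat $\mathcal F+L^{-1}\tilde a$. Since $\delta_*=o(N^{-1/2})$, we can find a node $t_0$ and a point $y\in\mathcal F$ with

$$y=y^*+o_P(1),\qquad L(t_0-y)=\tilde a+o_P(N^{-1/2}).$$

Use (12) at $(y,\tilde b)$ for the nodes with $|\bar t-\bar t_0|\le M/\sqrt N$. The omitted terms of $\vartheta_N$ make up a fraction at most $Ce^{-cM^2}$. As $M$ is arbitrary,

$$\max\mathcal L\ge e^{\ell_0}\vartheta_N\{e^{-|Ly^*|_\Omega^2/2}-o_P(1)\}.$$

The two bounds and (4) give $\hat\gamma\to\gamma^*$. ∎

#### Proof of Theorem 2

The definitions give $R_N\to\infty$, $(R_N/h)^q(\delta_N/h)^d\asymp1$ and $R_N^2\le N\delta_N^2$. The last inequality is an equality when $R_N<\sqrt K$.

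For any slow $M_N\to\infty$, apply Lemma 3(b) with $R=R_N/M_N$ and $\delta=M_N^{n/d}\delta_N$. This shows that $\mathcal M=O_P(N\delta_N^2)$. By (8) and the bound $|\hat t|\le2\sqrt{nK}$,

$$|\hat t|=O_P(R_N),\qquad|\eta_{\hat t}|=O_P(\delta_N).$$

Next apply Lemma 3(a) to the pairs $(R_N/M_N,M\delta_N)$ and $(MR_N,\delta_N/M_N)$, with $M$ fixed. We obtain $|\hat t|\asymp_PR_N$ and $|\hat t-\hat y|\asymp_P\delta_N$. The claim about $\hat\gamma$ follows.

The estimate $(\hat\beta,\hat\sigma)$ is interior with probability tending to one. Differentiating in $\sigma_i$ gives

$$n_i\hat\sigma_i+2\lambda\hat\sigma_i^3=\sum_t\frac{T_t}{\mathcal L}\,S_i(\eta_t).$$

Since $\delta_N=o(h)$, every node other than $\hat t$ is at distance at least $h/2$ from $\hat y$. By (6) and (8), these nodes have total relative weight at most $e^{-cNh^2}$. They are negligible, because $Nh^2\ge N^{q/n}$ and $\max_tS_i(\eta_t)=O_P(N\sqrt K)$.

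As $N\delta_N^2\to\infty$, Lemma 2(c) gives the stated expansion, with

$$B_i=\frac{\tau(1-\tau)}{2n_i\sigma_i^0}\sum_j\Delta_{ij}^2$$

evaluated at $\eta_{\hat t}$. By A4,

$$\sum_iB_i\asymp|\hat t-\hat y|^2+|\hat\beta-\beta^0|^2\asymp_P\delta_N^2.$$

Finally, $\sqrt N\delta_N^2\to0$ exactly when $K\gg N^{d/(2n+2q)}$, since $d/(2n+2q)>1/2-q/n$. ∎

#### Proof of Theorem 3

By (P2) and (8), $\Xi_{\hat t}=O_P(1)$ and $\log\max\mathcal L\ge-O_P(1)$. Since $Nh^2\to\infty$, (6) shows that the other nodes are negligible. Thus $\hat t$ maximizes $\max_{y,b}\log T_t$ up to $o_P(1)$.

From now on, replace $\nu$ by $\nu+\tilde a$ in the definitions of $\mathcal F$, $y^*$ and $\gamma^*$. This moves them by $o_P(1)$, and it changes the law of $(Z,L,\nu)$ by $o(1)$ in total variation. Write $\mathcal F=\{(s,\zeta+As)\}$, and let $\gamma(s)$ be the coefficient attached to the point $(s,\zeta+As)$. Put

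$$G(s,s')=\big(s,\sqrt N(s'-\zeta-As)\big).$$

Since $q<n/2$, bounded nodes satisfy $t-\bar t=O(1/K)=o(N^{-1/2})$. The image under $G$ of the label of $\hat t$ is therefore $O_P(1)$. By Lemma 2, (4) and (5), uniformly for bounded $(s,v)=G(\bar t)$,

$$-2\max_{y,b}\log T_t=\text{const}+|\gamma(s)-\gamma^*|_V^2+\min_{e\in E}\|(0,v)-e\|^2+o_P(1). \tag{13}$$

The two variable terms add up to $|\mathcal B(s,v)|^2$, where $\mathcal B$ is an affine map determined by $(Z,L,\nu)$. Its first $q$ coordinates are $V^{1/2}(\gamma(s)-\gamma^*)$. The Schur complement formula for the quadratic form $\|(s,As+v)\|^2$ gives

$$(\det\mathcal B)^2=\frac{\det(L^\top\mathcal IL)\det V}{\det(Z^\top\mathcal IZ)}.$$

It remains to find the limit of $G(\Lambda^n)$. Let $g_T(k,l)=(T^{-d}k,T^q(l-Ak))$. We use the equidistribution of expanding horospheres: *if $A$ has a density, then $g_T\mathbb Z^n$ converges in law to a Haar-distributed unimodular lattice as $T\to\infty$* (Kleinbock and Margulis (1996), Proposition 2.2.1).

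With $T=N^{1/(2n)}$ we have

$$G(\Lambda^n)=hT^d\,g_T\big(\mathbb Z^n+\tfrac{K+1}2\mathbf 1-(0,\zeta/h)\big),\qquad hT^d\to\pi/\sqrt{k_0}.$$

Add $(U,AU)$ to the translation, where $U$ is independent and uniform on $[0,1]^q$. This moves the points by $O(T^{-d})$. Since $(\zeta,A)$ has a density, the new translation is uniform modulo $\mathbb Z^n$ and independent of $A$, up to $o(1)$ in total variation. Hence $G(\Lambda^n)$ converges in law to $(\pi/\sqrt{k_0})\mathbb L$.

The same argument applies conditionally on any event of positive probability determined by $(Z,L,\nu)$. The limit is therefore independent of these variables.

The law of $\mathbb L$ is invariant under volume-preserving affine maps. So the image of the limit under $\mathcal B$ is distributed as $(\pi/\sqrt{k_0})|\det\mathcal B|^{1/n}\mathbb L$. Its point nearest to the origin is almost surely unique, and the theorem follows from (13) and the continuous mapping theorem. ∎

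## 3 Application to the designs of Alcaraz et al.

In their simulations, $n=6$, $N=6000$, and the intercept is the only individual-level covariate. With their Bernoulli covariates and a grid parallel to the axes, this is class D1. Up to constants, the threshold is $N^{2/3}\approx330$ nodes per individual.

Their fish data have 43 species and several species-level traits, most of them qualitative. On the same kind of grid, an unsaturated model in these traits belongs to D2. In both cases, Theorem 1(iii) shows that equally spaced nodes remove the divergence of $\hat\gamma$ at no extra cost.

Even above the threshold, $\hat\gamma$ is not consistent, since $\gamma^*-\gamma^0\sim\mathcal N(0,V^{-1})$ given $Z$. A $\sqrt N$ limit law like their Theorem 1 therefore cannot hold for these coordinates of the quadrature estimator.

Alcaraz et al. introduce a ridge penalty against overestimated dispersion. Theorem 2 shows that, under D4, quadrature alone causes such an overestimation in a correctly specified model. No fixed $\lambda$ changes its order.

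## 4 Discussion

In the designs considered here, the $q$ individual-level coefficients serve to align the data with the grid. They absorb the quadrature error, and they can diverge while the scales are estimated efficiently.

Our results concern the global maximizer, with $\phi\Sigma$ held fixed. A local search may stop elsewhere, so we do not claim to explain the particular numerical biases that Alcaraz et al. report. The exact order of the divergence under D1–D3 remains open. So do the thresholds for designs that mix qualitative and continuous covariates on a grid parallel to the axes, and the effect of estimating $\phi$.

## Supplementary material

### Proof of Lemma 1

(a) The nodes are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{K-1}$. Hence $|t|\le2\sqrt{K-1}$ and $Q(t)\ge1$. The function $F(x)=He_K(x)e^{-x^2/4}$ solves $F''+QF=0$. Sturm's comparison theorem and the intermediate value theorem give the formula for the gaps.

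(b) Across each gap between $-t$ and $t$, the function $\Psi$ increases by

$$h\sqrt{Q(x')/Q(x)}=h+O(h^4(1+|t|)),$$

for some $x,x'$ in that gap. There are $2|\bar t|/h\le2|t|/h$ such gaps. Summing and using symmetry gives $\Psi(t)=\bar t+O(h^3(1+t^2))$.

(c) The Gauss–Hermite weights are proportional to $He_K'(t)^{-2}$ (Szegő (1975), Section 15.3). So $w(t)$ is proportional to $F'(t)^{-2}$. Where $x\ge0$ and $Q(x)>0$,

$$(F'^2+QF^2)'=Q'F^2\le0,\qquad(F^2+F'^2/Q)'=-Q'F'^2/Q^2\ge0.$$

With $\mathcal E=F'(0)^2+Q(0)F(0)^2$, every node therefore satisfies $1\le\mathcal E/F'(t)^2\le Q(0)/Q(t)$. ∎

### Proof of Lemma 2

The identity of Knight (1998) reads

$$S_i(\eta)-S_i(0)=-\sum_j\Delta_{ij}(\tau-\mathbb 1_{\epsilon_{ij}<0})+\sum_j\int_0^{\Delta_{ij}}(\mathbb 1_{\epsilon_{ij}\le x}-\mathbb 1_{\epsilon_{ij}\le0})\,dx.$$

The first sum is linear in $\eta$, with coefficients that are $O_P(\sqrt N)$. The error density is Lipschitz, so each integral has mean $\tau(1-\tau)\Delta_{ij}^2/(2\sigma_i^0)+O(|\Delta_{ij}|^3)$.

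On $|\eta|\le\varrho$, each integral is a Lipschitz function of $\Delta_{ij}$ that vanishes at zero, with constant $\mathbb 1_{|\epsilon_{ij}|\le C\varrho}$. Apply symmetrization and the contraction inequality (Ledoux and Talagrand (1991), Theorem 4.12). They bound the expected supremum of the absolute centred sum by $C\varrho\sqrt{N\min(\varrho,1)}$. This proves (c).

The variables $\rho_\tau(\epsilon_{ij})$ are exponential with mean $\sigma_i^0$, so $\tilde\sigma_i-\sigma_i^0=O_P(N^{-1/2})$. A Taylor expansion in $\sigma$ now gives

$$\ell(\eta)=W^\top\eta-\tfrac N2|\eta|_{J_N}^2+O_P\big(N\varrho^3+\sqrt{N\varrho^3}\big),\qquad W=O_P(\sqrt N).$$

The penalty contributes $O(\varrho)$, which the remainder absorbs. Taking $\tilde\eta=(NJ_N)^{-1}W$ proves (b).

For (a), consider first a bounded set of values of $\eta$. There the preceding bounds give $\mathbb E\sup_{|\eta|\le\varrho}|\ell-\mathbb E\ell|\le C\varrho\sqrt N$. Apart from the bounded penalty, $-\mathbb E\ell(\eta)$ equals

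$$\sum_in_i\Big(\log\frac{\sigma_i}{\sigma_i^0}+\frac{\sigma_i^0}{\sigma_i}-1\Big)+\sum_i\frac{\mathbb ES_i(\eta)-\mathbb ES_i(0)}{\sigma_i}\asymp N|\eta|^2.$$

Markov's inequality on the dyadic shells $|\eta|\asymp2^k/\sqrt N$ proves (a) on this set.

Outside a large ball, use

$$c|\Delta|-|\epsilon|\le\rho_\tau(\epsilon-\Delta)\le|\Delta|+|\epsilon|.$$

We have $\sum_{i,j}|\epsilon_{ij}|\le CN$ with probability tending to one. By A2 and A4, $\sum_{i,j}|\Delta_{ij}|\asymp N|\eta|$ outside the ball. Both inequalities follow. ∎

### Proof of Lemma 3

By absolute continuity, it suffices to treat $(\zeta,A)$ uniform on $[-M,M]^{d(q+1)}$, for each fixed $M$. The $d$ rows $(\zeta_i,A_i)$ are then independent.

(a) There are at most $C(R/h)^q$ choices for the first $q$ coordinates $s$. For each of them, $\zeta_i+A_is$ lies within $C\delta$ of $\mathcal S$ with probability $O(\delta/h)$. The union bound is $O(\mu)$.

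(b) Replace $\delta$ by $\min(\delta/\sqrt d,h/2)$, which preserves $\mu\to\infty$. Let $\mathcal U$ be the $\delta$-neighbourhood of $\mathcal S$, and put $\varpi=2\delta/h$. Every interval $I$ satisfies

$$|I\cap\mathcal U|\le\varpi(|I|+2h). \tag{14}$$

Let $X$ count the $s\in\mathcal S^q\cap RB$ such that $\zeta_i+A_is\in\mathcal U$ for all $i$. It suffices to show that $X>0$ with probability tending to one.

All the values $\zeta_i+A_is$ lie in $[-CR,CR]$, where the gaps of $\mathcal S$ are $h(1+o(1))$. So each row condition has probability $\varpi(1+o(1))$, uniformly in $s$. It follows that $\mathbb EX\asymp\mu\to\infty$.

For $s\ne s'$, put $v=\zeta_1+A_1s$ and $v'=\zeta_1+A_1s'$, and let $p(s,s')=\mathbb P(v,v'\in\mathcal U)$. Choose a coordinate $k$ maximizing $|s_k'-s_k|$ and put $\Delta=s_k'-s_k$, so that $|\Delta|\ge h$. Fix all entries of $A_1$ except $\alpha=A_{1k}$. Then

$$v=\zeta_1+\alpha s_k+\text{const},\qquad v'-v=\alpha\Delta+\text{const}.$$

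*Distant pairs.* Use the variables $(v,\alpha)$, with Jacobian one. For given $v$, the variable $\alpha$ ranges over an interval $I_v$. By (14), the set of $\alpha\in I_v$ with $v'\in\mathcal U$ has measure at most $\varpi(|I_v|+2h/|\Delta|)$. Integrating over $v\in\mathcal U\cap[-CR,CR]$ and using (14) again gives

$$p(s,s')\le\varpi^2\big(1+Ch+CRh/|\Delta|\big).$$

This is $\varpi^2(1+o(1))$ when $|\Delta|\ge R\sqrt h$, which covers all but a vanishing fraction of the pairs.

*All distinct pairs.* We show that $p(s,s')\le C\varpi^2$. Let $\Phi$ be an increasing function that is linear on each gap of $\mathcal S$ and grows by $h$ across it. By Lemma 1(a), almost everywhere on $[-CR,CR]$,

$$\tfrac12\le\Phi'\le1,\qquad|\Phi'(x)-\Phi'(x')|\le CR(|x-x'|+h)/K. \tag{15}$$

These bounds are trivial when $\mathcal S=h\mathbb Z$.

Put $g=\Phi(v')-\Phi(v)$, so that $|g|\le C|\Delta|$. If $v,v'\in\mathcal U$, then $g$ is within $2\delta$ of $h\mathbb Z$. Thus $g$ lies in a set of measure at most $C\varpi|\Delta|$. The map $(\zeta_1,\alpha)\mapsto(v,g)$ is injective and piecewise affine, with absolute Jacobian at least $|\Delta|/2$.

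Now fix $g$. Along $v'=\Phi^{-1}(\Phi(v)+g)$, (15) shows that $v'-v$ is a Lipschitz function of $v$ with constant $CR|\Delta|/K$. Two points of the square $[-M,M]^2$ with this value of $g$ therefore satisfy $|\alpha_1-\alpha_2|\le C(R/K)|v_1-v_2|$. Hence

$$|v_1-v_2|\le2M+CR|\alpha_1-\alpha_2|\le2M+o(1)|v_1-v_2|,$$

because $R^2=o(K)$. So $v$ is confined to an interval of length $3M$, which meets $\mathcal U$ in measure at most $C\varpi$. The change of variables gives $p(s,s')\le C\varpi^2$.

Combining the two bounds,

$$\mathbb EX^2=\mathbb EX+\sum_{s\ne s'}p(s,s')^d\le(1+o(1))(\mathbb EX)^2.$$

Chebyshev's inequality completes the proof. ∎
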